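# On the Statistical Properties of 3-Layered Threshold Networks with Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $N$ predetermined inputs in $\mathbf R^d$, a 3-layered network with $s$ threshold units can select its basis functions in up to about $N^{ds}$ ways. We show that only the square root of this number matters statistically. Let $d$ be fixed and $\log s=o(\log N)$. For every set of inputs, the spans of at most $N^{ds/2+o(s)}$ bases approximate every network with vanishing relative error, whatever the size of its weights. This follows from a theorem on $0/1$-valued basis functions of bounded VC dimension.

We apply the result to regression with Gaussian noise of known variance $\sigma_*^2$. Suppose that the inputs are in general position, and that $s$ is even or tends to infinity. Then the over-fitting of least squares to pure noise and the minimax mean squared error at the inputs are both $(1+o(1))\sigma_*^2ds\log N/N$, however the inputs are placed. The upper bounds hold without general position. We also show that $\sigma_*^2d\log N/N$ per unit is the critical penalty for choosing among networks with $N^{o(1)}$ units. The upper bound on over-fitting is false for logistic units.

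**Key words**

threshold network, discrete variable basis, fixed design, minimal penalty, minimax risk, VC dimension

## 1. Introduction

A criterion for the size of a neural network must allow for the noise that the network absorbs in training. Hagiwara, Toda and Usui [16] traced the difficulty of this problem to the network's freedom to select its basis functions. They analyzed a model which keeps only this freedom: on $N$ predetermined inputs, $s$ vectors are selected from an orthonormal basis. For pure Gaussian noise, they showed that the expectations of the empirical and the expected loss are $\sigma_*^2\mp\sigma_*^2C^{ODV}(s,N)/N$, where $C^{ODV}(s,N)$ has order $\log N$ for fixed $s$. They left open the treatment of non-orthonormal bases and networks, of nonzero true functions inside or outside the model, and of model selection.

The order $\log N$ was later found in actual networks by Hagiwara et al. [15] and Fukumizu [11], and its connection with large weights was studied in [14]. For weights confined to a compact set, Rynkiewicz [18] gave consistent criteria. With one input, a threshold network is a step function, and the theory of change points applies [20][22]. These results do not give the coefficient of $\log N$ for several inputs and unrestricted weights.

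For threshold units in $\mathbf R^d$, two classical arguments locate this coefficient within a factor of two. A unit has $O(N^d)$ possible output vectors. Hence the counting argument of Foster and George [9] and Birgé and Massart [4] gives the upper bound $2d\log N$ per unit. On the other hand, two parallel units can isolate any $d$ inputs in general position, as in Baum [3]. This gives the lower bound $d\log N$ per unit. The gap matters, since the value $(d+2)\log N$ used by BIC lies inside it when $d\ge3$. One might expect the answer to depend on the inputs. On inputs which lie near curves or form clusters at many scales, very different hyperplanes can cancel one another.

In this paper, we show that the smaller constant is correct for all inputs in general position, provided that $\log s=o(\log N)$ and that $s$ is even or tends to infinity. No other set of inputs gives a larger constant. The same constant governs the minimax risk and the critical penalty, and our risk bounds allow an arbitrary true function. To our knowledge, these results have not appeared in the literature for $d\ge2$.

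We first define the model. Next, we prove a counting inequality, and use it to reduce the number of bases to about its square root. We then derive the statistical properties for pure noise and for a general true function. Lastly, we discuss model selection and show why the restriction to threshold units is needed.

## 2. Function Representation

We consider the networks

$$g(x)=c_0+\sum_{j=1}^sc_j\,\mathbf 1\{w_j\cdot x+\theta_j>0\},\qquad x\in\mathbf R^d,\tag{1}$$

with unrestricted real parameters. The inputs $x_1,\dots,x_N$, $N\ge3$, are arbitrary and may be repeated. They are *in general position* if no hyperplane contains more than $d$ of them. We identify a function with its vector of values in $\mathbf R^N$, and write $\|\cdot\|$ for the Euclidean norm. The set of vectors (1) is denoted by $\mathcal G_s$.

Let $\mathcal B\subset\{0,1\}^N$ consist of the vectors $(\mathbf 1\{w\cdot x_i>1\})_{i\le N}$, where $w\cdot x_i\ne1$ for all $i$. By decreasing $\theta_j$ slightly and rescaling, we see that each unit in (1) equals $\phi$ or $\mathbf 1-\phi$ for some $\phi\in\mathcal B$. Thus $\mathcal G_s$ is the finite union of the spaces $\operatorname{span}(\mathbf 1,\phi_1,\dots,\phi_s)$. We call any $\Phi=(\phi_1,\dots,\phi_s)\in\mathcal B^s$ a *basis*, without requiring linear independence.

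Throughout, we put

$$\ell=\log N,\qquad \rho=\rho(s,N)=\log s+\log\ell+\min\{\sqrt\ell,\ s\log 2s\}.\tag{2}$$

Thus $\rho\ge\log2$. Also $\rho=O(\log\log N)$ for fixed $s$, and $\rho=o(\ell)$ whenever $\log s=o(\ell)$. The letter $K$ denotes positive constants which may change from line to line. Unless stated otherwise, they depend only on $d$.

A family in $\{0,1\}^N$ *shatters* a set of coordinates if its restriction to that set contains every pattern. Its VC dimension is the largest size of a shattered set. A family of VC dimension at most $v$ has at most $(N+1)^v$ members [19]. Our $\mathcal B$ is defined by halfspaces, so its VC dimension is at most $d+1$.

We say that a family satisfies the *pair condition* $(Q,\alpha)$ if the following holds for every set $I$ of coordinates and every $k\ge1$. Among the distinct restrictions of its members to $I$, at most $Qk^\alpha$ ordered pairs differ in at most $k$ coordinates. Pairs of equal restrictions are included in this count.

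We use the theorem of Aronov, Matoušek and Sharir [2]. For an arrangement of $m$ hyperplanes in $\mathbf R^d$, $d\ge2$, it states that

$$\sum_{\text{cells }C}(\text{number of faces of }C)^2=O\big(m^d(\log m)^{\lfloor d/2\rfloor-1}\big),\tag{3}$$

where faces of all dimensions are counted. For $d=1$ the sum is plainly $O(m)$.

**Lemma 1** *For all inputs, $\mathcal B$ satisfies the pair condition with $Q=KN^d\ell^d$ and $\alpha=2d$.*

**Proof** We use the sampling method of Clarkson and Shor [7]. We may take $k$ to be an integer. Choose one weight $w$ for each restriction to $I$, and enclose these weights in the interior of a simplex. Consider the hyperplanes $\{w:w\cdot x_i=1\}$, $i\in I$, and the $d+1$ hyperplanes bounding the simplex. Perturb the $x_i$ and the simplex so that this arrangement is simple and no chosen weight changes side.

The chosen weights lie in distinct bounded cells. Assign to each weight a vertex of its cell. Each vertex is assigned at most $2^d$ times. If two restrictions differ in at most $k$ coordinates, then at most $k$ hyperplanes strictly separate their vertices.

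Retain each hyperplane independently with probability $1/(k+1)$. For such a pair of vertices, with probability at least $e^{-1}(k+1)^{-2d}$ all their defining hyperplanes are retained and no strictly separating one is. In that event, any cell of the retained arrangement whose closure contains their midpoint has both as vertices. By (3), the number of such pairs is therefore at most $K(k+1)^{2d}N^d\ell^d$. □

## 3. Regression Model and Loss Function

We observe

$$y=h+\sigma_*\varepsilon,\qquad\varepsilon\sim N(0,I_N),$$

where $h\in\mathbf R^N$ is arbitrary and $\sigma_*$ is known. In the proofs we set $\sigma_*=1$.

The empirical loss of $g$ is $\|y-g\|^2/N$. Its expected loss, for new outputs at the same inputs, is $\sigma_*^2+\|g-h\|^2/N$. Let $\hat g_s$ be a least square estimator in $\mathcal G_s$. Denote the expectations of its two losses by $R_{\rm emp}(s,N)$ and $R(s,N)$. Define

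$$W_s=\max\{\langle\varepsilon,g\rangle:\ g\in\mathcal G_s,\ \|g\|\le1\},\qquad C(s,N)=E[W_s^2].$$

If $h=0$, then $\hat g_s$ is an orthogonal projection of $y$, and its length is $\sigma_*W_s$. Hence, as in [16],

$$R_{\rm emp}(s,N)=\sigma_*^2-\frac{\sigma_*^2}NC(s,N),\qquad R(s,N)=\sigma_*^2+\frac{\sigma_*^2}NC(s,N).\tag{4}$$

Since $W_s$ is a 1-Lipschitz function of $\varepsilon$, the Gaussian Poincaré and concentration inequalities give

$$\operatorname{Var}W_s\le1,\qquad P(W_s>EW_s+t)\le e^{-t^2/2}\quad(t\ge0).\tag{5}$$

**Lemma 2** *Let $P_1,\dots,P_M$ be orthogonal projections of rank at most $p$. For $0<\eta<1$,*

$$E\max_m\|P_m\varepsilon\|^2\le\frac{2\log M+p\log(1/\eta)}{1-\eta}.$$

**Proof** We have $E\exp\{(1-\eta)\|P_m\varepsilon\|^2/2\}\le\eta^{-p/2}$. Sum over $m$ and apply Jensen's inequality. □

Applying the lemma to all bases, with $\eta=1/2$, gives the crude bound

$$E[W_s^2]\le Ks\ell.\tag{6}$$

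## 4. A Counting Inequality

Regard $(a_1,\dots,a_s)$, with $a_j\in\{0,1\}^N$, as an $N\times s$ matrix. We call a set $\mathcal R$ of such matrices *separated* if, for any two distinct members, the first row in which they differ contains at least two differences.

The next proof combines two known tools. The first is the shifting of Alon [1] and Frankl [10], which Green and Tao [13] applied to additive problems. The second is Bonami's inequality [5]: a polynomial $P$ of degree at most $v$ in independent uniform signs satisfies $\|P\|_{L^s}\le(s-1)^{v/2}\|P\|_{L^2}$ for $s\ge2$.

**Lemma 3** *Let $F_1,\dots,F_s:\{0,1\}^N\to[0,\infty)$ have supports of VC dimension at most $v$. If $\mathcal R$ is separated, then*

$$\sum_{(a_1,\dots,a_s)\in\mathcal R}\ \prod_jF_j(a_j)\le s^{vs/2}\prod_j\Big(\sum_aF_j(a)^2\Big)^{1/2}.\tag{7}$$

**Proof** We begin with a single row. Let $X\in\{0,1\}^s$ have independent entries with means $p_j\le1/2$. Let $A\subset\{0,1\}^s$ contain no two points at Hamming distance one. We claim that

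$$P(X\in A)\le\frac12\Big(1+\prod_j(1-2p_j)\Big)=P\Big(\sum_jX_j\text{ is even}\Big).\tag{8}$$

This is trivial for $s=0$. For $s\ge1$, the two sections of $A$ along the last coordinate are disjoint and have the same property as $A$. If their probabilities are $q_0$ and $q_1$, then

$$P(X\in A)=p_s(q_0+q_1)+(1-2p_s)q_0\le p_s+(1-2p_s)q_0.$$

Thus (8) follows by induction.

On each pair of points differing only in coordinate $i$, let $S_iF$ put the larger value of $F$ at the point with entry $0$, and the smaller at the point with entry $1$. Write $F^\downarrow=S_1S_2\cdots S_NF$. We prove by induction on $N$ that

$$\sum_{\mathcal R}\prod_jF_j(a_j)\le\sum_{a_1+\dots+a_s\equiv0\ (\mathrm{mod}\ 2)}\ \prod_jF_j^\downarrow(a_j).\tag{9}$$

The case $N=0$ is trivial. Let $A$ be the set of first rows occurring in $\mathcal R$. No two of them are at distance one. For a fixed first row $b$, the remaining rows form a separated set. The left side of (9) is therefore at most

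$$\sum_{a_1'+\dots+a_s'\equiv0}\ \sum_{b\in A}\ \prod_j(S_2\cdots S_NF_j)(b_j,a_j').$$

Fix $(a_1',\dots,a_s')$. Unless a factor vanishes identically, normalize each factor to a distribution of $b_j$, and flip that bit if necessary to put the larger mass at $0$. Applying (8) to the inner sum proves (9).

Each $S_i$ preserves the sum of squares. It makes a function nonincreasing in coordinate $i$, and preserves this property in every other coordinate. Hence the support of $F_j^\downarrow$ is closed under replacing ones by zeros.

Moreover, a set $I$ shattered by the support of $S_iF$ is shattered by the support of $F$. This is clear if $i\notin I$. If $i\in I$, observe that when $S_iF$ is positive at a point with $i$th entry $1$, $F$ is positive at both points of the pair. It follows that every point in the support of $F_j^\downarrow$ has at most $v$ ones.

Consequently $P_j(\xi)=\sum_aF_j^\downarrow(a)\prod_i\xi_i^{a(i)}$ has degree at most $v$. For independent uniform signs $\xi_i$, the right side of (9) equals $E\prod_jP_j(\xi)$. Hölder's inequality, Bonami's inequality and Parseval's identity now give (7). For $s=1$, use $EP_1\le\|P_1\|_{L^2}$. □

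## 5. The Effective Number of Bases

In this section, $\mathcal B\subset\{0,1\}^N$ is any nonempty family of VC dimension at most $v$ which satisfies the pair condition $(Q,\alpha)$. Constants $K$ depend only on $v$ and $\alpha$.

Fix $0<\delta\le1/2$ and an $N\times q$ matrix $Z$ with entries in $\{0,1\}$, where $1\le q\le s+1$. Its columns are additional basis functions which are not subject to selection. Put $p=s+q$ and

$$L=\log(4N^2|\mathcal B|^2),\qquad\Lambda=\min\{e^{\sqrt\ell},p^p\},\qquad D=\lceil128\,ps^2\Lambda^2L/\delta^2\rceil.\tag{10}$$

The idea is to read the matrix $[\Phi\ Z]$ one row at a time, in random order. Once the rows control the coefficient of a basis function, little more of that function needs to be read. Until then, the function can essentially vary only together with another one, and Lemma 3 applies.

Given an ordering of the coordinates, let $\|g\|_{[n]}$ be the Euclidean norm of the first $n$ entries of $g$. We call the ordering *regular* if, for all $\phi,\phi'\in\mathcal B$ and $1\le m,n\le N$,

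$$\|\phi-\phi'\|_{[m]}=0\quad\Longrightarrow\quad\|\phi-\phi'\|_{[n]}^2\le Ln/m.\tag{11}$$

This is a form of the $\epsilon$-net property [17]. We call the ordering *adapted* to $\Phi$ if every $g$ in the column space of $[\Phi\ Z]$ satisfies

$$\|g\|_{[n]}^2\le\frac{4pn}N\|g\|^2\qquad(1\le n\le N).\tag{12}$$

**Lemma 4** *There is a list of at most $1+s\log_2|\mathcal B|$ regular orderings which contains an ordering adapted to each $\Phi\in\mathcal B^s$.*

**Proof** Take a uniformly random ordering. Condition (11) is trivial for $n\le m$. For $n>m$, condition on the set of the first $n$ coordinates. If it contains more than $Ln/m$ disagreements of $\phi$ and $\phi'$, the first $m$ coordinates avoid them with probability at most $e^{-L}$. By a union bound, the ordering is regular with probability at least $3/4$.

Let $P$ be the projection onto the column space of $[\Phi\ Z]$. Every $g$ in this space satisfies $g_i^2\le P_{ii}\|g\|^2$. The running averages of the randomly ordered numbers $P_{ii}$ form a nonnegative reverse martingale with mean at most $p/N$. By Doob's maximal inequality, (12) holds with probability at least $3/4$.

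Hence, for any set of bases, some regular ordering is adapted to at least half of them. Remove these bases and repeat. □

Fix a regular ordering. Let $r_1,\dots,r_N\in\{0,1\}^p$ be the rows of $[\Phi\ Z]$, written as column vectors. For $u\in\mathbf R^p$, define

$$|u|_n=\min\Big\{\|\lambda\|:\ u=\sum_{i\le n}\lambda_ir_i\Big\},$$

with value $\infty$ if there is no such representation. This quantity depends only on the first $n$ rows, is nonincreasing in $n$, and satisfies the triangle inequality. We call row $n$ *new* if $|r_n|_{n-1}>\Lambda$. The next lemma adapts the determinant argument of online linear regression [6, Chapter 11].

**Lemma 5** *There are at most $M_0=\lfloor p(1+\log\Lambda)\rfloor$ new rows.*

**Proof** Let $J$ be the set of $n$ for which $r_n$ lies outside the span of the earlier rows. Then $|J|\le p$. For $n\notin J$, Cramer's rule and Hadamard's inequality give $|r_n|_{n-1}\le\sqrt p\,p^{p/2}\le p^p$. This settles the case $\Lambda=p^p$.

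Suppose that $\Lambda=e^{\sqrt\ell}$. Complete $\{r_n:n\in J\}$ with coordinate vectors to a set of $p$ linearly independent vectors. Let $G_0$ be the sum of $uu^T$ over this set. By integrality, $\det G_0\ge1$. Put

$$G_n=G_0+\sum_{i\le n,\ i\notin J}r_ir_i^T.$$

For $n\notin J$, the number $r_n^TG_{n-1}^{-1}r_n$ is the least squared norm of coefficients representing $r_n$ by the vectors used in $G_{n-1}$. Those other than $r_1,\dots,r_{n-1}$ are independent modulo the span of $r_1,\dots,r_{n-1}$, so their coefficients vanish. Therefore

$$\det G_n=(1+|r_n|_{n-1}^2)\det G_{n-1}.$$

The diagonal entries of $G_N$ are at most $N+1$, so $\det G_N\le(N+1)^p$. Thus the number of new rows outside $J$ is at most $p\log(N+1)/(2\sqrt\ell)\le p\log\Lambda$. □

Let $e_j$ be the $j$th coordinate vector of $\mathbf R^p$. For $j\le s$, we associate three numbers with $\Phi$:

- $t_j$ is the first $n$ with $|e_j|_n\le2\Lambda$, or $\infty$ if there is none;
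- $n_j$ is the largest element of $\{0,1,2,4,8,\dots\}\cap[0,N]$ which is less than $t_j$;
- $m_j=\min\{N,D\max(n_j,1)\}$.

If $t_j<\infty$, then $t_j\le2\max(n_j,1)$, and hence $t_j\le m_j$. If $t_j=\infty$, then $m_j=N$.

For each $m$, group the members of $\mathcal B$ by their first $m$ entries. Fix one member of each group, called its *$m$-representative*. We call $\Phi$ *reduced* if each $\phi_j$ is an $m_j$-representative, with $m_j$ computed from $\Phi$ itself.

**Lemma 6** *If the ordering is adapted to $\Phi$, there is a reduced basis $\tilde\Phi$ such that, for every $c\in\mathbf R^p$, the vectors $g=[\Phi\ Z]c$ and $\tilde g=[\tilde\Phi\ Z]c$ satisfy $\|g-\tilde g\|\le\delta\|g\|$.*

**Proof** For $n=1,\dots,N$ in turn, replace every column having $t_j=n$ in the current basis by its $m_j$-representative. Since $m_j\ge n$, this does not change the first $n$ rows. It therefore does not change which columns have $t_j=n'$, for any $n'\le n$. Each column is replaced at most once, and a column which is never replaced has $m_j=N$. The final basis $\tilde\Phi$ is thus reduced, and $\tilde\phi_j$ agrees with $\phi_j$ in its first $m_j$ entries. Here and below, $t_j$ and $m_j$ refer to $\tilde\Phi$.

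Put $\beta=\max_n\|\tilde g\|_{[n]}/\sqrt n$. If $m_j=N$, then $\tilde\phi_j=\phi_j$. Otherwise $t_j\le2m_j/D$. Representing $e_j$ by the first $t_j$ rows and using the Cauchy–Schwarz inequality, we obtain

$$|c_j|\le2\Lambda\|\tilde g\|_{[t_j]}\le2\Lambda\beta\sqrt{2m_j/D}.$$

Together with (11) and (10), this gives, for every $n$,

$$\|g-\tilde g\|_{[n]}\le\sum_j|c_j|\,\|\phi_j-\tilde\phi_j\|_{[n]}\le s\Lambda\beta\sqrt{8Ln/D}\le\frac{\delta\beta\sqrt n}{4\sqrt p}.\tag{13}$$

By (12) and (13), $\beta\le2\sqrt{p/N}\,\|g\|+\beta/2$. Hence $\beta\le4\sqrt{p/N}\,\|g\|$. Substitute this in (13) with $n=N$. □

**Lemma 7** *The number of reduced bases is at most*

$$(2+\log_2N)^s\,2^{M_0}\,s^{vs/2}\,\{Q(LD)^\alpha\}^{s/2}.$$

**Proof** For a reduced basis, record $(n_1,\dots,n_s)$. Also record the parities of the numbers of ones in its successive new rows, padded with zeros to a word of length $M_0$. There are at most $(2+\log_2N)^s2^{M_0}$ records. Fix one, which also fixes the $m_j$. Let $\mathcal T$ be the set of reduced bases with this record.

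For a restriction $a$ of a member of $\mathcal B$ to the first $n_j$ coordinates, let $F_j(a)$ be the number of $m_j$-representatives beginning with $a$. Two of these representatives differ in at most $LD$ of their first $m_j$ entries. This follows from (11) if $n_j\ge1$, and from $m_j\le D$ if $n_j=0$. The pair condition gives

$$\sum_aF_j(a)^2\le Q(LD)^\alpha.\tag{14}$$

Pad each $a$ with zeros to length $N$, and set $F_j=0$ elsewhere. The support of $F_j$ has VC dimension at most $v$.

Independently for each $j$ and $a$, choose $\psi_j(a)$ uniformly from these $F_j(a)$ representatives. Put

$$\mathcal R=\{(a_1,\dots,a_s):\ (\psi_1(a_1),\dots,\psi_s(a_s))\in\mathcal T\}.$$

A member of $\mathcal T$ whose columns begin with $a_1,\dots,a_s$ is obtained with probability $\prod_jF_j(a_j)^{-1}$. Consequently,

$$|\mathcal T|=E\sum_{\mathcal R}\prod_jF_j(a_j).\tag{15}$$

We claim that $\mathcal R$ is always separated. Suppose that two members first differ in row $n$, and that in this row they differ only in column $j$. Then $n\le n_j$. Let $\Phi,\Phi'\in\mathcal T$ be the corresponding bases, and consider their $k$th columns. If $n_k\ge n$, their first $n$ entries are those of $a_k$ and $a_k'$. If $n_k<n$, then $a_k=a_k'$, and the two columns are identical. Thus $[\Phi\ Z]$ and $[\Phi'\ Z]$ have the same first $n-1$ rows, and $r_n-r_n'=\pm e_j$.

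If $r_n$ were not new, then for $\Phi'$ we would have

$$|e_j|_n\le|r_n|_{n-1}+|r_n'|_n\le\Lambda+1\le2\Lambda.$$

This would give $t_j\le n\le n_j$ for $\Phi'$, which is impossible. So $r_n$ is new, and by symmetry so is $r_n'$. These two rows occupy the same position in the parity word but have different parities. This contradicts the equality of the records, and proves the claim.

The lemma follows from (15), Lemma 3 and (14). □

**Theorem 1** *Let $\mathcal B$, $Z$ and $\delta$ be as at the beginning of this section. There is a set $\mathcal N\subset\mathcal B^s$ with*

$$\log|\mathcal N|\le\frac s2\log Q+Ks\Big(\rho+\log\frac1\delta\Big)$$

*which has the following property. For every $\Phi\in\mathcal B^s$ there is $\tilde\Phi\in\mathcal N$ such that*

$$\big\|[\Phi\ Z]c-[\tilde\Phi\ Z]c\big\|\le\delta\,\big\|[\Phi\ Z]c\big\|\qquad\text{for all }c\in\mathbf R^p.$$

**Proof** Take all the reduced bases for the orderings of Lemma 4, and apply Lemmas 6 and 7. Since $|\mathcal B|\le(N+1)^v$ and $p\le2s+1$, we have $M_0\le Ks\rho$ and $\log(LD)\le K(\rho+\log(1/\delta))$. The number of orderings and the other factors in Lemma 7, apart from $Q^{s/2}$, have logarithms at most $Ks\rho$. □

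For threshold units, Lemma 1 turns this bound into

$$2\log|\mathcal N|\le ds\ell+Ks\big(\rho+\log(1/\delta)\big),\tag{16}$$

for every set of inputs, with $K$ depending only on $d$.

## 6. The Statistical Properties for a Gaussian Noise Sequence

We return to threshold units. The lower bounds use Baum's construction [3].

**Lemma 8** *If the inputs are in general position, then $\mathcal G_s$ contains every multiple of the indicator of every set of $d\lfloor s/2\rfloor$ inputs.*

**Proof** Divide the set into groups of $d$. A hyperplane through one group contains no other input. The difference of two units with parallel boundaries, close to this hyperplane on either side, is the indicator of the group. □

**Theorem 2** *For all inputs and all $s\ge1$,*

$$C(s,N)\le ds\log N+Ks\rho.\tag{17}$$

*If the inputs are in general position, then also*

$$C(s,N)\ge2d\lfloor s/2\rfloor\log N-Ks\rho.\tag{18}$$

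**Proof** Apply Theorem 1 with $Z=\mathbf 1$ and $\delta=1/(2\ell)$. Let $\tilde W$ be the largest norm of the projection of $\varepsilon$ onto the column space of $[\tilde\Phi\ \mathbf 1]$, over $\tilde\Phi\in\mathcal N$. Lemma 2 with $\eta=\delta$, together with (16), gives

$$E[\tilde W^2]\le ds\ell+Ks\rho.$$

If $g\in\mathcal G_s$ and $\|g\|\le1$, its approximation satisfies $\|\tilde g\|\le1+\delta$. Also $g-\tilde g\in\mathcal G_{2s}$ has norm at most $\delta$. Hence $W_s\le(1+\delta)\tilde W+\delta W_{2s}$, and

$$W_s^2\le(1+2\delta)\{(1+\delta)\tilde W^2+\delta W_{2s}^2\}.$$

Taking expectations and using (6), we obtain (17).

For (18), we may assume that $s\ge2$ and $N\ge2ds$, since otherwise the right side is negative for large $K$. Put $k=d\lfloor s/2\rfloor$, and take $k$ disjoint blocks of $m=\lfloor N/k\rfloor$ inputs. In each block, select the input with the largest noise value. By Lemma 8, $W_s$ is at least $k^{-1/2}$ times the sum of these values. The classical estimate for the mean of a Gaussian maximum gives

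$$E[W_s^2]\ge k\Big(E\max_{i\le m}\varepsilon_i\Big)^2\ge k\{2\log m-K(1+\log\ell)\}.$$

Since $m\ge N/(ds)$, this proves (18). □

## 7. Estimation of an Arbitrary True Function

Theorem 1 controls relative error, whereas the true function may be arbitrarily large. We therefore subtract a preliminary estimate, and place its basis functions in $Z$. We then combine the resulting affine spaces by averaging Bayes estimators.

The next lemma is a Gaussian form of the progressive mixture method [21]. It rests on the known relation between quadratic and Kullback–Leibler risks [12]. We include a proof because the factor $2$ is important here.

**Lemma 9** *Let $y\sim N(h,\sigma^2I_N)$ and $\tau\ge1$. Let $g_m+V_m$ be finitely many affine subspaces, with positive weights $\pi_m$ whose sum is at most one. There is an estimator $\hat h(y)$ such that, for every $h$, every $m$ and every $\tilde g\in g_m+V_m$,*

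$$E\|\hat h-h\|^2\le\|\tilde g-h\|^2+\frac{\|\tilde g-g_m\|^2}{\tau^2}+\sigma^2\Big\{2\log\frac1{\pi_m}+(1+2\log\tau)\dim V_m\Big\}.$$

**Proof** We may assume that $\sigma=1$ and $\sum_m\pi_m=1$. Let $P_m$ be the projection onto $V_m$, and put $\mu_m=N(g_m,\tau^2P_m)$. Define

$$f_t(z)=\sum_m\pi_m\int\exp\{\langle g,z\rangle-t\|g\|^2/2\}\,d\mu_m(g),\qquad b_t=\nabla\log f_t.$$

Since $(\partial_t+\frac12\Delta)f_t=0$, we have $(\partial_t+\frac12\Delta)\log f_t=-\frac12\|b_t\|^2$. The derivatives of $\log f_t$ have at most polynomial growth, uniformly for $0\le t\le1$.

Let $Y_t=th+B_t$, where $B$ is a standard Brownian motion in $\mathbf R^N$. Itô's formula and $f_0(0)=1$ give

$$\int_0^1E\|b_t(Y_t)-h\|^2dt=\|h\|^2-2E\log f_1(Y_1).\tag{19}$$

The conditional law of the path given $Y_1=y$ does not depend on $h$. Hence

$$\hat h(y)=E\Big[\int_0^1b_t(Y_t)\,dt\ \Big|\ Y_1=y\Big]$$

is an estimator. By Jensen's inequality, its risk is at most (19).

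Keep only the $m$th term of $f_1$, change the measure to $\nu=N(\tilde g,P_m)$, and apply Jensen's inequality to the logarithm. This bounds (19) by

$$2\log(1/\pi_m)+\|\tilde g-h\|^2+\dim V_m+2\,\mathrm{KL}(\nu\|\mu_m).$$

Finally, $2\,\mathrm{KL}(\nu\|\mu_m)=\|\tilde g-g_m\|^2/\tau^2+(\tau^{-2}-1+2\log\tau)\dim V_m$. □

We denote the normalized minimax risk by

$$C^{\rm mm}(s,N)=\inf_{\hat h}\sup_{h\in\mathcal G_s}E\|\hat h-h\|^2/\sigma_*^2.$$

**Theorem 3** *For every set of inputs there is an estimator $\hat h$ such that, for all $h\in\mathbf R^N$ and all $s\ge1$,*

$$E\|\hat h-h\|^2\le\Big(1+\frac K{\log N}\Big)\min_{g\in\mathcal G_s}\|g-h\|^2+\sigma_*^2\{ds\log N+Ks\rho\}.\tag{20}$$

*Conversely, let $N\to\infty$ with $s\ge2$ and $\log s=o(\log N)$. Then, uniformly over inputs in general position,*

$$C^{\rm mm}(s,N)\ge(1-o(1))\,2d\lfloor s/2\rfloor\log N.\tag{21}$$

**Proof** Since $\mathcal G_s=\mathcal G_N$ for $s\ge N$, it suffices to prove (20) for $s\le N$. Take an auxiliary $\xi\sim N(0,I_N)$, and put

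$$y'=y+\sqrt\ell\,\xi,\qquad y''=y-\xi/\sqrt\ell.$$

These vectors are independent, with mean $h$ and covariances $(1+\ell)I_N$ and $(1+1/\ell)I_N$.

For each $s\le N$, let $g_s'$ be a least square estimator in $\mathcal G_s$ based on $y'$. Let $Z_s$ consist of $\mathbf 1$ and the $s$ basis functions of $g_s'$. Theorem 1, with $Z=Z_s$ and $\delta=1/(2\ell^2)$, gives a set $\mathcal N_s$. Conditionally on $y'$, apply Lemma 9 to $y''$, with $\tau=\ell$ and the affine spaces

$$g_s'+\operatorname{span}[\tilde\Phi\ Z_s]\qquad(s\le N,\ \tilde\Phi\in\mathcal N_s),$$

weighted by $2^{-s}/|\mathcal N_s|$. This defines $\hat h$.

Fix $s$, and let $g^*$ be a nearest point to $h$ in $\mathcal G_s$. Write

$$u_0=\|g^*-h\|,\qquad u=\|g_s'-h\|,\qquad r=\|g^*-g_s'\|\le u+u_0.$$

The least square property gives $u^2-u_0^2\le2\sqrt{1+\ell}\,W_{2s}'\,(u+u_0)$, where $W_{2s}'$ has the law of $W_{2s}$. Hence $r\le2u_0+2\sqrt{1+\ell}\,W_{2s}'$, and (6) yields

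$$E[r^2]\le8u_0^2+Ks\ell^2.\tag{22}$$

Apply Theorem 1 to the vector $g^*-g_s'$. One of the affine spaces of size $s$ contains a point $\tilde g$ with $\|\tilde g-g^*\|\le\delta r$, and hence $\|\tilde g-g_s'\|\le2r$. For this point,

$$\|\tilde g-h\|^2+\frac{\|\tilde g-g_s'\|^2}{\ell^2}\le\Big(1+\frac1\ell\Big)u_0^2+\frac{Kr^2}{\ell^2}.$$

By (16), the last term in Lemma 9 is at most $(1+1/\ell)(ds\ell+Ks\rho)$. Taking expectations and using (22), we obtain (20). Averaging $\hat h$ over $\xi$ removes the randomization without increasing the risk.

For (21), we use the standard argument for sparse normal means [8]. Take the $k$ blocks of size $m$ from the proof of Theorem 2. Fix $0<\eta<1$ and put $\mu=(1-\eta)\sqrt{2\log m}$. Independently in each block, let $h$ equal $\mu$ at one uniformly chosen input, and let $h$ vanish elsewhere. By Lemma 8, this prior is supported on $\mathcal G_s$.

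Number the inputs of one block so that the chosen input is the first. Its posterior probability $\pi$ satisfies

$$\pi\le\exp\Big\{\mu\Big(\mu+\varepsilon_1-\max_{2\le i\le m}\varepsilon_i\Big)\Big\},$$

which tends to zero in probability as $m\to\infty$. The posterior mean has squared error $\mu^2(1-\pi)^2$ at this input. Thus the Bayes risk is at least $(1-o(1))k\mu^2$. Since $\log m\sim\ell$ and $\eta$ is arbitrary, (21) follows. □

## 8. Discussion

Theorems 2 and 3 give matching bounds.

**Corollary 1** *Fix $d$, and let $N\to\infty$ with $\log s=o(\log N)$. Suppose that $s$ is even or that $s\to\infty$. Then, uniformly over all inputs in general position,*

$$C(s,N)\sim C^{\rm mm}(s,N)\sim ds\log N.$$

*For fixed even $s$, moreover, $C(s,N)=ds\log N+O(\log\log N)$.*

By (4), this determines the leading deviations of both losses from $\sigma_*^2$ under pure noise. For the orthonormal model of [16], Lemma 2 and the block argument give $C^{ODV}(k,N)\sim2k\log N$ when $\log k=o(\log N)$. To first order, a threshold network with $s$ units therefore behaves like the orthonormal model with $ds/2$ basis functions.

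Because the inputs are arbitrary, the results also apply to units $\mathbf 1\{w\cdot\psi(x)+\theta>0\}$ for any predetermined map $\psi$ into $\mathbf R^d$. Examples are polynomial threshold units and units placed on fixed lower layers. General position then refers to the points $\psi(x_i)$. Random inputs, independent of the noise, are covered by conditioning.

We next consider model selection. Let $\hat s$ minimize

$$\frac1N\|y-\hat g_s\|^2+\kappa\,\sigma_*^2\,\frac{s\log N}N\qquad(1\le s\le S_N).\tag{23}$$

The following result identifies the minimal penalty in the sense of [4].

**Corollary 2** *Fix $d$ and $\kappa\ge0$, and suppose that $\log S_N=o(\log N)$.*

*(a) If $\kappa>d$, there is a constant $K_{d,\kappa}$ such that, for all sufficiently large $N$, all inputs and all $h$,*

$$E\|\hat g_{\hat s}-h\|^2\le K_{d,\kappa}\min_{1\le s\le S_N}\Big\{\min_{g\in\mathcal G_s}\|g-h\|^2+\sigma_*^2s\log N\Big\}.$$

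*(b) Suppose that $\kappa<d$, $S_N\to\infty$, $h=0$ and the inputs are in general position. Then $\hat s/S_N\to1$ in probability, and $E\|\hat g_{\hat s}\|^2\sim\sigma_*^2dS_N\log N$. In particular, the inequality in (a) fails for every constant.*

**Proof** Let $d<d''<d'$. By (17), for large $N$ we have $EW_r\le\sqrt{d''r\ell}$ for all $r\le2S_N$. By (5), there is $c>0$ such that $P(W_r^2>t)\le e^{-ct}$ for $t\ge d'r\ell$. Integrating and summing, we obtain, uniformly over the inputs,

$$E\sum_{r=1}^{2S_N}(W_r^2-d'r\ell)_+\longrightarrow0\qquad\text{for every }d'>d.\tag{24}$$

(a) Fix $s\le S_N$ and $g\in\mathcal G_s$. Put $u=\|\hat g_{\hat s}-h\|$ and $u_0=\|g-h\|$. By the definition of $\hat s$,

$$u^2+\kappa\hat s\ell\le u_0^2+\kappa s\ell+2W_{\hat s+s}(u+u_0).$$

Choose $0<\theta<1$ and $\eta>0$ such that $\lambda=1/\theta+\eta<\kappa/d$. Using $2Wu\le\theta u^2+W^2/\theta$ and $2Wu_0\le u_0^2/\eta+\eta W^2$, we get

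$$(1-\theta)u^2\le(1+1/\eta)u_0^2+2\kappa s\ell+\lambda\Big\{W_{\hat s+s}^2-\frac\kappa\lambda(\hat s+s)\ell\Big\}.$$

Take expectations and apply (24) with $d'=\kappa/\lambda$.

(b) Here $\hat s$ maximizes $W_s^2-\kappa s\ell$. By Corollary 1 and (5), $W_{S_N}^2/(S_N\ell)\to d$ in probability and in mean. Fix $0<\eta<d-\kappa$. By (24), with probability tending to one, $W_s^2\le(d+\eta)s\ell$ for all $s\le S_N$. Hence, with probability tending to one,

$$(d+\eta-\kappa)\hat s\ge(d-\eta-\kappa)S_N.$$

Since $\eta$ is arbitrary, $\hat s/S_N\to1$ in probability. The assertion about the risk follows from

$$W_{S_N}^2-\kappa(S_N-\hat s)\ell\le\|\hat g_{\hat s}\|^2\le W_{S_N}^2.\qquad\square$$

With known variance, BIC is (23) with $\kappa=d+2$. It therefore satisfies (a) for all inputs in every fixed dimension. The argument which counts all bases requires $\kappa>2d$.

For fixed odd $s$, the leading terms of (17) and (18) differ by $d\log N$. When $d$ is even, the upper bound is attained by distinct inputs on the curve $(t,t^2,\dots,t^d)$. Indeed, for small $\eta>0$, the unit $\mathbf 1\{\prod_{i\le d/2}(t-t_i)^2<\eta\}$ isolates any $d/2$ of these inputs. The proof of (18) then applies with $k=ds/2$.

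Finally, we show that (17) does not extend to logistic units.

**Example** Let $d=3$, let $N$ be even, and let $T=\{1/N,2/N,\dots,1/2\}$. Take the two sets of inputs

$$I_+=\{(t,0,1+t^2):t\in T\},\qquad I_-=\{(0,t,-1-t^2):t\in T\}.$$

For $a,b\in T$, put $u(x)=(-2a,2b,1)\cdot x$. On $I_+$, this function is positive and has a unique minimum, at $t=a$. On $I_-$, it is negative and has a unique maximum, at $t=b$. These properties persist when the inputs are slightly perturbed into general position.

Add a constant to $u$ so that the two extreme values are $\pm\gamma$. As $\lambda\to\infty$, the vector

$$e^{\lambda\gamma}\Big(\frac1{1+e^{-\lambda u}}-\mathbf 1_{I_+}\Big)$$

tends to $-1$ at the selected point of $I_+$, to $1$ at the selected point of $I_-$, and to zero elsewhere. The vector $\mathbf 1_{I_+}$ is itself a limit of a single logistic unit. Hence $s$ logistic units approximate every multiple of any sum of $s-1$ such two-point vectors.

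Divide each of $I_+$ and $I_-$ into $s-1$ nearly equal blocks. Select the smallest noise value in each block of $I_+$ and the largest in each block of $I_-$. As in Theorem 2, for fixed $s$ the logistic analogue of $C(s,N)$ is at least $(4-o(1))(s-1)\log N$. This exceeds the leading term $3s\log N$ of (17) when $s\ge5$. □

## 9. Conclusion

We bounded the effective number of bases for $0/1$-valued basis functions of bounded VC dimension. For threshold networks with fixed input dimension $d$ and $s=N^{o(1)}$ units, it is at most $N^{ds/2+o(s)}$ on every set of inputs. Under Gaussian noise of known variance, this gave an upper bound on the over-fitting and a risk bound for every true function. For inputs in general position, and $s$ even or tending to infinity, both bounds have the exact leading term $ds\log N$. We also identified $\kappa=d$ as the critical value in the criterion (23).

Several questions remain. We have not determined the constant for fixed odd $s$ on general inputs, or for $s$ growing as a power of $N$. Our estimators require global optimization, and we make no claim about their computational cost. For logistic units, the example shows that the largest constant over all inputs can exceed $d$, and its value is left open.
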